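\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\xst}{x^{\star}}
\newcommand{\yst}{y^{\star}}
\newcommand{\thetast}{\theta^{\star}}
\newcommand{\croco}{\textsc{CRoCO}}
\newcommand{\crocs}{\textsc{CRoCS}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Short Proofs for Corruption-Robust Contextual Search\\ and Convex Optimization}
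\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit contextual search in dimension $d$, over $T$ rounds, with an unknown amount $C$ of adversarial corruption. Paes Leme, Podimata and Schneider gave an efficient algorithm with regret $O(C+d\log T)$ for the symmetric loss, by way of a theorem on convex optimization with corrupted subgradients. They also proved a regret bound of $O(C+d\log(1/\eps))$ for the $\eps$-ball loss. We give short, self-contained proofs of both results.

For the first, we query the mean of a perturbed leader. The analysis is one comparison of maxima and one change of variables. It uses no volumes, matrices or log-concave sampling, and it gives the stronger bound $O(C+d)$. For the second, we show that the original algorithm is ordinary bisection of an enlarged knowledge set. The bound follows by exhibiting one product set that is never cut.
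\end{abstract}

\section{Introduction}

Contextual search asks a learner to predict a linear function from comparisons alone. A vector $\thetast$ is hidden in the unit ball of $\R^d$. In round $t$ the learner sees a context $u_t$, guesses a value $y_t$, and is told only whether the guess is above or below $\yst_t=\ip{u_t}{\thetast}+z_t$. The corruption $z_t$ is chosen by an adversary. The goal is a total loss that grows only additively with the total corruption, which the learner does not know.

\citet{PPS}, henceforth PPS, achieved this for two loss functions by updating a density over the candidate vectors. We reprove their guarantees in the following form.
\begin{enumerate}
\item For the \emph{symmetric loss} $|y_t-\yst_t|$, regret $4\sum_t|z_t|+12d$ is attainable, and a polynomial-time implementation adds only a constant (Corollary~\ref{cor:sym}). The second term in PPS is $O(d\log T)$.
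\item For the \emph{$\eps$-ball loss} $\mathbf 1\{|y_t-\yst_t|\ge\eps\}$, regret $3C_0+3d\ln(4/\eps)$ is attainable, where $C_0$ counts the corrupted rounds (Theorem~\ref{thm:ball}).
\end{enumerate}

\subsection{Convex Optimization with Corrupted Subgradients}

The first result is a case of a more general theorem. Consider minimizing $L$-Lipschitz convex functions over a set of diameter $D$, given only subgradients whose errors add up to $C$. Theorem~3.1 of PPS gives regret $O(C+dLD\log T)$ for this problem.\footnote{The logarithm is $\log(T/L)$ in their statement and $\log(LT)$ in their proof. We use the scale-invariant form.} Our Theorem~\ref{thm:main} gives $4C+6dLD$. Table~\ref{tab} lists the closest arguments and what each relies on. Our contribution is the proof and not the rate: a longer argument of \citet{Sak26b} has a better dependence on $d$.

\begin{table}[htbp]
\centering\small
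\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|p{3.9cm}|p{3.3cm}|p{7.6cm}|}
\hline
\textbf{Reference} & \textbf{Regret} & \textbf{Tools}\\
\hline\hline
PPS & $O(C+d\log T)$ & Density invariant and mass of a small ball; log-concave sampling for efficiency\\
\hline
\citet{STBO}, \citet{Sak26a} & $O(C+d\log T)$ & Second-order updates and the log-determinant lemma\\
\hline
\citet{Cai26} & $O(C+d)$, given $C$ & Variable metric and Klein's trace inequality\\
\hline
\citet{Sak26b} & $O(C+\sqrt d)$ & Variable metric with revocation of past updates\\
\hline
This paper & $O(C+d)$ & Comparison of maxima and a change of variables\\
\hline
\end{tabular}
\caption{Corruption-robust bounds on the unit ball. The second and third rows are stated for the related problem of online inverse optimization.}\label{tab}
\end{table}

\subsection{Overview of Results and Techniques}

In Section~\ref{sec:croco} every point of the domain has a score. It gains when the feedback points towards it and loses when the feedback points away, and gains count for only a quarter of their size. We add a random linear function to the scores and query the mean of the maximizer, which we call the \emph{leader}. Because we query the mean, the leader's undiscounted gains and losses cancel on average. The update may change the leader, but this helps no more than translating the noise would. The translation at most doubles the expected gains and at worst halves the expected losses. The factor of four pays for both, so \emph{the expected top score never increases}. There is no error term to sum over the rounds and no neighborhood of the optimum to track, which is why $T$ does not appear.

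In Section~\ref{sec:ball} we turn to the $\eps$-ball loss. We keep the set of pairs (target, noise sequence) that explain all the feedback, with four possible noise values per round, and we cut it in half in each round. It ends with measure $2^{-T}$ and contains an explicit product set. Comparing the two measures is the whole proof. Here the queries and the final inequality are those of PPS. The simplification is that their window median, update rule, normalization lemma and potential function are no longer needed. The same picture proves their convex optimization bound for their own algorithm, so both of their theorems are also recovered for the original algorithms.

\subsection{Related Work}

We draw on three lines of work.

\paragraph{Contextual Search and Inverse Optimization.}
Knowledge-set methods for the noiseless problem were developed by \citet{CLP}, \citet{LPV} and \citet{LPS}. Adversarial corruptions were introduced by \citet{KLPS}. In inverse optimization, polynomial bounds free of $T$ were obtained by \citet{Dew26}, \citet{Cai26} and \citet{Gup26}, and \citet{Sak26b} extended the last of these to online convex optimization. Both \citet{Cai26} and \citet{Sak26b} bound a linearized regret whose negative terms weigh more than its positive terms. We use a quantity of this kind as the objective of the algorithm.

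\paragraph{Perturbed Leaders.}
Following a perturbed leader, and using the bounded likelihood ratio of translated exponential noise, are ideas from \citet{KV}. The expected maximum serves as a potential in \citet{ALST}, and the Steiner-point method of \citet{Sel} is similar in spirit. Our noise density is the one used for objective perturbation by \citet{CMS}. \citet{AJLMT} derive small-loss bounds from objective perturbation for smooth losses with Hessians of rank at most one. The closest algorithm we know is that of \citet[Proposition~F.4]{Mayo}, who plays the mean leader under a norm-based perturbation and obtains a small-loss bound with additive term $O(d)$ for \emph{linear} losses. As \citet{Sak26b} points out, such bounds do not pass to convex losses by linearization. The ingredients we add are the kinked score and inequality~\eqref{eq:compare}, which needs no smoothness.

\paragraph{Searching with Lies.}
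Counting pairs of a target and a pattern of lies is classical; see \citet{RMKWS} and, for online prediction, \citet{CFHW}. Querying a posterior median goes back to \citet{Hor}. Section~\ref{sec:ball} applies these ideas with a noise alphabet chosen for the $\eps$-ball loss. The shrinking step in Proposition~\ref{prop:lc} is the one \citet{BK} used for universal portfolios.

\section{Model \& Preliminaries}

The two settings below are those of PPS. Norms are Euclidean and $\B$ is the closed unit ball of $\R^d$. The adversary may be adaptive.

\subsection{A Kinked Score}

Let $\rho(a)=\min\{a,a/4\}$. We use three properties of this function:
\begin{align}
0\le\rho(a)-\rho(b)&\le a-b &&\text{if } a\ge b,\label{eq:r1}\\
w\,\rho(a)&\le a/2 &&\text{if } 1/2\le w\le2,\label{eq:r2}\\
\rho(a)&\ge \ell/4-c &&\text{if } a\ge\ell-c \text{ and } \ell,c\ge0.\label{eq:r3}
\end{align}
The first holds because both slopes lie in $[0,1]$. For the second, use $w\le2$ when $a\ge0$ and $w\ge1/2$ when $a<0$. The third follows from the first, since $\rho(a)\ge\rho(\ell-c)\ge\rho(\ell)-c$.

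\subsection{Setting 1: Contextual Search (\croco's Special Case and the $\eps$-Ball Loss)}

In corruption-robust contextual search (\crocs), a vector $\thetast\in\B$ is hidden. Round $t$ proceeds as follows.
\begin{enumerate}
\item The adversary shows a context $u_t\in\B$ and secretly sets $\yst_t=\ip{u_t}{\thetast}+z_t$, with $z_t\in[-1,1]$.
\item The learner guesses $y_t\in[-1,1]$.
\item The learner is told $\sigma_t=\operatorname{sign}(\yst_t-y_t)\in\{-1,+1\}$, with ties broken arbitrarily.
\end{enumerate}
The regret is the total symmetric loss or the total $\eps$-ball loss. Corruption is measured by $C_0=|\{t:z_t\ne0\}|$ or by $C_1=\sum_t|z_t|\le C_0$.

\subsection{Setting 2: Convex Optimization}

In corruption-robust convex optimization (\croco), the learner knows a compact convex set $K\subset\R^d$ of diameter $D$ and a bound $L>0$. Unknown convex functions $f_1,\dots,f_T$ on $K$ have a common minimizer $\xst$. In round $t$ the learner queries $x_t\in K$ and sees only a vector $g_t$, with $\norm{g_t}\le L$, such that
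\[
f_t(x)\ge f_t(x_t)+\ip{g_t}{x-x_t}-c_t\qquad\text{for all }x\in K.
\]
The errors $c_t\ge0$ satisfy $\sum_tc_t\le C$, and $C$ is unknown. The regret is $\sum_t(f_t(x_t)-f_t(\xst))$. Throughout, we write
\[
r_t(x)=\ip{g_t}{x_t-x}.
\]
Then $r_t(\xst)\ge(f_t(x_t)-f_t(\xst))-c_t$, so by \eqref{eq:r3} every algorithm satisfies
\begin{equation}\label{eq:reduce}
\Reg\le4C+4\sum_{t=1}^T\rho(r_t(\xst)).
\end{equation}

\section{Corruption-Robust Convex Optimization}\label{sec:croco}

We begin with \croco, since the result for the symmetric loss follows from it.

\begin{theorem}[Regret of the Mean Leader Algorithm]\label{thm:main}
For arbitrary feedback vectors of norm at most $L$, every $T$ and every $\xst\in K$, Algorithm~\ref{alg:leader} satisfies
\begin{equation}\label{eq:main}
\sum_{t=1}^T\rho(r_t(\xst))\le\frac{dLD}{\ln2}.
\end{equation}
In particular, its regret for \croco\ is at most $4C+6dLD$.
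\end{theorem}

Let $\xi\in\R^d$ have density $p(\xi)\propto2^{-\norm{\xi}/L}$. By symmetry $\E\xi=0$. The length $\norm\xi$ has density proportional to $s^{d-1}2^{-s/L}$, a Gamma law, so $\E\norm\xi=dL/\ln2$. The algorithm uses $\xi$ only as a variable of integration. It is deterministic and needs neither $C$ nor $T$.

\begin{algorithm}[htbp]
\caption{Mean Leader Algorithm}\label{alg:leader}
\DontPrintSemicolon
Set $S_1(x)=0$ for all $x\in K$.\;
\For{$t=1,2,\dots$}{
Let $X_t(\xi)$ be the lexicographically first maximizer of $S_t(x)+\ip{\xi}{x}$ over $x\in K$.\;
Query $x_t=\E X_t(\xi)$, which lies in $K$ by convexity.\;
Receive $g_t$ and set $S_{t+1}(x)=S_t(x)+\rho(r_t(x))$.\;
}
\end{algorithm}

Write $M_t(\xi)=\max_{x\in K}\{S_t(x)+\ip{\xi}{x}\}$ for the top score.

\begin{lemma}\label{lem:mono}
In every round, $\E M_{t+1}(\xi)\le\E M_t(\xi)$.
\end{lemma}

\begin{proof}
Fix $\xi$, and put $G(x)=S_t(x)+\ip{\xi}{x}$ and $Y=X_t(\xi-g_t)$. Then $G\le M_t(\xi)$ on $K$, and $Y$ maximizes $G+r_t$. We claim that for every $x\in K$,
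\begin{equation}\label{eq:compare}
G(x)+\rho(r_t(x))\le M_t(\xi)+\rho(r_t(Y)).
\end{equation}
If $r_t(x)\le r_t(Y)$, this holds because $\rho$ is increasing. Otherwise, \eqref{eq:r1} and the choice of $Y$ give
\[
\rho(r_t(x))-\rho(r_t(Y))\le r_t(x)-r_t(Y)\le G(Y)-G(x)\le M_t(\xi)-G(x).
\]
The maximum over $x$ of the left side of \eqref{eq:compare} is $M_{t+1}(\xi)$. Integrating against $p$ and translating $\xi$ by $g_t$, we get
\[
\E M_{t+1}-\E M_t\le\int\rho\big(r_t(X_t(\xi))\big)\,p(\xi+g_t)\,d\xi
\le\frac12\int r_t(X_t(\xi))\,p(\xi)\,d\xi=\frac12\ip{g_t}{x_t-\E X_t}=0.
\]
The second inequality is \eqref{eq:r2} with $w=p(\xi+g_t)/p(\xi)$, which lies in $[1/2,2]$ because $\norm{g_t}\le L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Using $\E\xi=0$ and Lemma~\ref{lem:mono},
\[
S_{T+1}(\xst)\le\E M_{T+1}\le\E M_1=\E\max_{x\in K}\ip{\xi}{x-\xst}\le D\,\E\norm\xi=\frac{dLD}{\ln 2}.
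\]
This is \eqref{eq:main}. The regret bound follows from \eqref{eq:reduce}, as $4/\ln2<6$.
\end{proof}

\paragraph{Polynomial time implementation.}
As in PPS, the mean is estimated by sampling, but here no Markov chain is needed. We count real arithmetic operations and draws of standard scalar random variables. A sample of $\xi$ is a uniform direction times a sum of $d$ independent exponentials of mean $L/\ln2$. The function $S_t+\ip{\xi}{\cdot}$ is explicit, concave and piecewise linear. We assume $K$ is given by a separation oracle together with an inner and an outer ball. The ellipsoid method then finds a point $\tilde X_t(\xi)\in K$ whose value is within $\delta$ of the maximum, in time polynomial in the problem size and $\log(1/\delta)$ \citep{GLS}.

Run the proof of Lemma~\ref{lem:mono} with $\tilde X_t$ in place of $X_t$ and with an arbitrary query $x_t\in K$. Optimality of $Y$ was used once, so the right side of \eqref{eq:compare} grows by $\delta$, and
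\[
\E M_{t+1}-\E M_t\le\delta+\tfrac L2\norm{x_t-\E\tilde X_t}.
\]
Hence, on every run,
\[
\Reg\le4C+6dLD+4T\delta+2L\sum_{t=1}^T\norm{x_t-\E\tilde X_t}.
\]
Take $\delta=LD/T$, and let $x_t$ be the average of $T^2$ fresh independent samples of $\tilde X_t(\xi)$. Given the past, this average has mean squared error at most $D^2/T^2$. The last two terms therefore total at most $6LD$ in expectation.

\subsection{Implication: Losses Without a Common Minimizer}

For nonnegative losses with no common minimizer, PPS compete with a slightly inflated benchmark, up to an additive term logarithmic in $T$. Changing two constants gives this result without the dependence on $T$.

\begin{proposition}
Let $b>1$, and run Algorithm~\ref{alg:leader} with $p(\xi)\propto b^{-\norm\xi/L}$ and $\rho(a)=\min\{a,a/b^2\}$. If every $f_t$ is nonnegative, then for all $x\in K$,
\[
\sum_{t=1}^Tf_t(x_t)\le b^2\Big(\sum_{t=1}^Tf_t(x)+C+\frac{dLD}{\ln b}\Big).
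\]
\end{proposition}

\begin{proof}
The density ratio $w$ now lies in $[1/b,b]$, where $w\rho(a)\le a/b$. The proof above thus gives $\sum_t\rho(r_t(x))\le dLD/\ln b$. As in \eqref{eq:r3}, the inequality $r_t(x)\ge f_t(x_t)-(f_t(x)+c_t)$ gives $\rho(r_t(x))\ge f_t(x_t)/b^2-f_t(x)-c_t$. Now sum over $t$.
\end{proof}

\subsection{Application to the Symmetric Loss}

\begin{corollary}\label{cor:sym}
For \crocs\ with the symmetric loss, the Mean Leader Algorithm has regret at most $4C_1+12d$. Its polynomial-time implementation adds at most $12$ in expectation.
\end{corollary}

\begin{proof}
Take $K=\B$, $L=1$ and $D=2$. Guess $y_t=\ip{u_t}{x_t}$ and feed back $g_t=-\sigma_tu_t$. Then
\[
r_t(\thetast)=\sigma_t(\yst_t-z_t-y_t)\ge|\yst_t-y_t|-|z_t|.
\]
By \eqref{eq:r3}, the regret is at most $4C_1+4\sum_t\rho(r_t(\thetast))$, and \eqref{eq:main} bounds the sum. The implementation adds $6LD=12$ as above.
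\end{proof}

\section{An \texorpdfstring{$O(C_0+d\log(1/\eps))$}{O(C0 + d log(1/eps))} Bound for the \texorpdfstring{$\eps$}{eps}-Ball Loss}\label{sec:ball}

Bisecting the set of consistent targets has two defects. A single lie removes $\thetast$, and even honest answers can slice away its neighborhood. Both defects disappear if we bisect the set of consistent \emph{explanations} instead.

\subsection{The Scenario Bisection Algorithm}

Let $0<\eps\le1$. A \emph{scenario} is a point $(\theta,e_1,\dots,e_T)$ of
\[
\Omega_1=\B\times\{-3,\,-\eps/2,\,\eps/2,\,3\}^T,
\]
and $\P$ is the uniform probability measure on $\Omega_1$. The \emph{value} of a scenario in round $t$ is $v_t=\ip{u_t}{\theta}+e_t$. The $e_t$ belong to the algorithm, and we assume nothing about the true corruptions.

\begin{algorithm}[htbp]
\caption{Scenario Bisection}\label{alg:bisect}
\DontPrintSemicolon
\For{$t=1,\dots,T$}{
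Query $y_t\in[-1,1]$ such that $v_t>y_t$ on half of $\Omega_t$ and $v_t<y_t$ on half of $\Omega_t$.\;
Keep the half that agrees with the answer: $\Omega_{t+1}=\Omega_t\cap\{\sigma_t(v_t-y_t)>0\}$.\;
}
\end{algorithm}

Such a median exists. The coordinate $e_t$ is still unconstrained in $\Omega_t$. It is negative on one half, where $v_t<1$, and positive on the other, where $v_t>-1$. If $u_t\ne0$, then $v_t$ has no atoms and the intermediate value theorem applies. If $u_t=0$, take $y_t=0$.

\begin{theorem}[Regret of Scenario Bisection]\label{thm:ball}
For \crocs\ with the $\eps$-ball loss, Algorithm~\ref{alg:bisect} has regret at most $3C_0+3d\ln(4/\eps)$.
\end{theorem}

\begin{proof}
Let $A$ be the open ball of radius $\eps/4$ centered at $(1-\eps/4)\thetast$. It lies in $\B$, and its points are at distance less than $\eps/2$ from $\thetast$. For $\theta\in A$, the quantity $\sigma_t(\ip{u_t}{\theta}-y_t)$ is always at least $-2$, and it exceeds $|\yst_t-y_t|-\eps/2$ when $z_t=0$. So $\Omega_{T+1}$ contains $A\times E_1\times\dots\times E_T$, where
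\[
E_t=\sigma_t\cdot\begin{cases}
\{3\}&\text{if round $t$ is corrupted,}\\
\{3,\ \eps/2\}&\text{if it is uncorrupted with loss $0$,}\\
\{3,\ \eps/2,\ -\eps/2\}&\text{if it is uncorrupted with loss $1$.}
\end{cases}
\]
If there are $m$ rounds of the last kind, then
\[
2^{-T}=\P(\Omega_{T+1})\ge(\eps/4)^d\,(1/4)^{C_0}\,(1/2)^{T-C_0-m}\,(3/4)^m.
\]
Equivalently, $(3/2)^{m+C_0}\le3^{C_0}(4/\eps)^d$. The regret is at most $m+C_0$, and the claim follows because $(3/2)^3>3>e$.
\end{proof}

\subsection{Relation to the Density Algorithms}

Nothing above depends on this subsection. Its purpose is to recover the two theorems of PPS for the algorithms they were stated for.

\paragraph{The window median.}
Given $\theta$, a scenario survives round $t$ with probability $3/4$, $1/2$ or $1/4$, according as $\sigma_t(\ip{u_t}{\theta}-y_t)$ lies above, inside or below $(-\eps/2,\eps/2]$. The density $\mu_t$ of $\theta$ conditioned on $\Omega_t$ is therefore multiplied by $3/2$, $1$ or $1/2$. Likewise, $y\in[-1,1]$ bisects $\Omega_t$ exactly when $\mu_t$ gives equal mass to $\{\ip{u_t}{\theta}>y+\eps/2\}$ and $\{\ip{u_t}{\theta}<y-\eps/2\}$. Up to the treatment of ties, these are the update and the query of the $\eps$-Window Median Algorithm of PPS, so Theorem~\ref{thm:ball} applies to it.

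\paragraph{The centroid.}
Suppose $K$ has nonempty interior. The Log-Concave Density Algorithm of PPS starts from the uniform density $\mu_1$ on $K$, queries the centroid $x_t$ of $\mu_t$, and sets $\mu_{t+1}=\mu_t\cdot(1+\gamma r_t)$ with $\gamma=1/(3LD)$. This is bisection with uniform noise.

\begin{proposition}\label{prop:lc}
The Log-Concave Density Algorithm has regret at most $4C+6LD(1+d\ln(T+1))$ for \croco.
\end{proposition}

\begin{proof}
Give $K\times[-1,1]^T$ the uniform probability measure, and in round $t$ keep the points $(x,e)$ with $e_t\le\gamma r_t(x)$. Since $|\gamma r_t|\le1/3$, a fraction $(1+\gamma r_t(x))/2$ of the points above $x$ survives. The survivors' $x$-marginal thus evolves as $\mu_t$ does, and each cut keeps exactly half because $x_t$ is the centroid.

The final set is convex and has measure $2^{-T}$. It contains $K\times\{-1\}^T$ and $\{\xst\}\times\prod_t[-1,\gamma r_t(\xst)]$, hence also their Minkowski combination with weights $s=1/(T+1)$ and $1-s$. That combination is a product set, so
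\[
2^{-T}\ge s^d(1-s)^T\prod_{t=1}^T\frac{1+\gamma r_t(\xst)}2.
\]
We have $T\ln(1-s)\ge-1$, and $\ln(1+a)\ge2\rho(a)$ for $|a|\le1/3$. Taking logarithms gives $2\gamma\sum_t\rho(r_t(\xst))\le1+d\ln(T+1)$. Now apply \eqref{eq:reduce}.
\end{proof}

\section{Discussion}

The two proofs show where the logarithms come from. A measure cannot see the single point $\xst$, so a volume argument must protect a neighborhood of it and pay for that neighborhood's size. For the $\eps$-ball loss this price is necessary \citep{LPV}. For convex losses it is avoidable, since a maximum sees $\xst$ directly.

Two questions remain. The first is whether an argument as short as Lemma~\ref{lem:mono} can reach the $O(C+\sqrt d)$ bound of \citet{Sak26b}. The second, raised by PPS, is whether regret $O(C_0+d\log(1/\eps))$ for the $\eps$-ball loss is attainable in polynomial time. Section~\ref{sec:ball} simplifies the analysis of their algorithm but does not make it faster.

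\end{document}
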